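# A REMAINDER-FREE PROOF OF THE NULL DISTRIBUTION OF A COVARIANCE-RANK TEST WITH MISSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MART statistic tests the rank of a cross-covariance matrix from incomplete observations, and its main guarantee is a weighted chi-square null limit with consistently estimable weights. Existing proofs of such limits approximate the trailing singular values and then control the error by local geometry, an eigenvalue inequality, or a convergence rate for singular subspaces. We give a proof in which this error never arises. Multiplying one defining equation of the sample singular value decomposition by a basis of the *population* kernel removes the signal exactly. Compactness of the orthogonal group then gives the limit law and the consistency of the weights together. The theorem keeps its original assumptions: the variable sets may overlap, the sampling covariance may be singular, and the working factors may converge arbitrarily slowly. All supporting lemmas are proved.

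## 1 INTRODUCTION AND RELATED WORK

In linear causal models, ranks of cross-covariance blocks carry information about the graph, including its latent part (Sullivant et al., 2010). Anonymous (2026) introduced the Missing-value uncertainty-Aware Rank Test (MART) to test these ranks when entries are missing completely at random. MART estimates a block from the available pairs, whitens it on both sides, and sums the squares of its trailing singular values. The main result of that paper, its Theorem 5, identifies the null limit and shows how to estimate it.

Limits of this form are well established for asymptotically normal matrix estimators (Robin & Smith, 2000; Bura & Yang, 2011). The proof for MART expands the distance to the manifold of rank-$r$ matrices around a random base point. The shortest earlier argument that we know is the one for the unweighted statistic in Portier & Delyon (2014, Proposition 6), which uses perturbation theory for spectral projectors. Both produce a leading term and must then dispose of a remainder (Section 2.3). Appendix D covers other approaches and the origins of our tools.

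We replace the expansion by an identity. The theorem and the two supporting lemmas are due to Anonymous (2026). What this note contributes is the proof.

- One exact equation, Eq. (8), links the trailing singular values to the estimation error. It takes the place of the tangent-space expansion, the projector perturbation theorem, and the random base point.
- One subsequence argument gives the null limit, the consistency of the mixture weights, and the convergence of the estimated normal directions (Thm. 1).
- A single expansion of a product yields both missing-data facts that the theorem needs (Lemma 1), so no result of the MART paper is assumed.

## 2 PRELIMINARIES

### 2.1 Problem Setting

Let $(X_t,R_t)$, $t=1,\dots,N$, be i.i.d. copies of $(X,R)$. The vector $X\in\mathbb R^M$ has mean $\mu$ and covariance $\Sigma$. The mask $R$ lies in $\{0,1\}^M$, and $X_{ti}$ is seen exactly when $R_{ti}=1$. Fix index sets $A,B$ of sizes $a,b$, possibly overlapping, and an integer $0\le r<\min(a,b)$. Write $\Sigma_0=\Sigma_{A,B}$ and $d=(a-r)(b-r)$.

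**Assumption 1 (MCAR).** *$R$ and $X$ are independent, and $q_{ij}=\mathbb P(R_iR_j=1)>0$ for $(i,j)\in A\times B$.*

**Assumption 2 (Fourth moments).** *$\mathbb E\|X\|^4<\infty$.*

**Notation.** The operator $\operatorname{vec}$ stacks columns, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Hatted quantities depend on $N$. An SVD of an $a\times b$ matrix is a factorization $UDW^{\mathsf T}$ with $U,W$ square orthogonal and $D$ rectangular diagonal, with nonnegative, nonincreasing diagonal. Sample SVDs are selected by any fixed measurable rule. Eigenvalues are listed in nonincreasing order.

### 2.2 The MART Statistic

Put $\widehat q_{ij}=N^{-1}\sum_tR_{ti}R_{tj}$ and $\widehat\mu_i=\sum_tR_{ti}X_{ti}/\sum_tR_{ti}$. The pairwise estimate $\widehat\Sigma\in\mathbb R^{a\times b}$ of $\Sigma_0$ has entries

$$\widehat\Sigma_{ij}=\frac1{N\widehat q_{ij}}\sum_tR_{ti}R_{tj}(X_{ti}-\widehat\mu_i)(X_{tj}-\widehat\mu_j).\tag{1}$$

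The probability that a denominator vanishes tends to zero, so the definitions on that event do not matter. Set

$$\begin{aligned}h_{ij,t}&=\frac{R_{ti}R_{tj}}{q_{ij}}\{(X_{ti}-\mu_i)(X_{tj}-\mu_j)-\Sigma_{ij}\},\\ \widehat h_{ij,t}&=\frac{R_{ti}R_{tj}}{\widehat q_{ij}}\{(X_{ti}-\widehat\mu_i)(X_{tj}-\widehat\mu_j)-\widehat\Sigma_{ij}\}.\end{aligned}\tag{2}$$

Stack these over $A\times B$, in $\operatorname{vec}$ order, into $h_t$ and $\widehat h_t$. Define $V=\mathbb E[h_th_t^{\mathsf T}]$ and $\widehat V=N^{-1}\sum_t\widehat h_t\widehat h_t^{\mathsf T}$.

Let $\widehat K_A$ and $\widehat K_B$ be random symmetric positive-definite matrices of orders $a$ and $b$. MART obtains them from a Kronecker fit to $\widehat V$, but their construction plays no role below. The statistic is

$$T_K=N\min_{\operatorname{rank}C\le r}\operatorname{vec}(\widehat\Sigma-C)^{\mathsf T}(\widehat K_B\otimes\widehat K_A)^{-1}\operatorname{vec}(\widehat\Sigma-C).\tag{3}$$

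For calibration, take an SVD

$$\widehat H:=\widehat K_A^{-1/2}\widehat\Sigma\widehat K_B^{-1/2}=\widehat U\widehat D\widehat W^{\mathsf T}.\tag{4}$$

Delete the first $r$ columns of $\widehat U,\widehat W$ to get $\widehat U_\perp,\widehat W_\perp$. Delete the first $r$ rows and columns of $\widehat D$ to get $\widehat S$. Then define

$$\widehat L=\widehat K_A^{-1/2}\widehat U_\perp,\qquad \widehat Q=\widehat K_B^{-1/2}\widehat W_\perp,\qquad \widehat P=\widehat Q\otimes\widehat L,\qquad\widehat\Omega=\widehat P^{\mathsf T}\widehat V\widehat P.\tag{5}$$

### 2.3 Existing Proofs and the Remainder Problem

**The projector argument.** Take identity weights and $\operatorname{rank}\Sigma_0=r$. Let $\widehat\Pi_1,\widehat\Pi_2$ project onto the trailing left and right singular subspaces of $\widehat\Sigma$, and let $\Pi_1,\Pi_2$ be their population versions. Then $T_K=N\|\widehat\Pi_1\widehat\Sigma\widehat\Pi_2\|^2$ and

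$$\widehat\Pi_1\widehat\Sigma\widehat\Pi_2=\widehat\Pi_1(\widehat\Sigma-\Sigma_0)\widehat\Pi_2+(\widehat\Pi_1-\Pi_1)\Sigma_0(\widehat\Pi_2-\Pi_2).\tag{6}$$

The last term has to be $o_{\mathbb P}(N^{-1/2})$. Consistency of the projectors does not give this, so one imports or proves a rate for them, as in Tyler (1981) or Wedin (1972).

**Why estimated weights add a step.** The MART theorem assumes no rate for $\widehat K_A,\widehat K_B$, so none is available for the convergence of the projectors of $\widehat H$. An expansion must first be recentered, for example at the random matrix $\widehat K_A^{-1/2}\Sigma_0\widehat K_B^{-1/2}$, and must hold uniformly as that matrix moves. Our proof needs neither the rate nor the recentering.

## 3 THE NULL DISTRIBUTION FROM ONE EXACT IDENTITY

### 3.1 Sampling Error of the Pairwise Estimate

The missing-data model enters only through the following lemma (proof in Appendix A).

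**Lemma 1 (Pairwise error and its covariance).** *Under Assumptions 1 and 2,*

$$\widehat E:=\sqrt N(\widehat\Sigma-\Sigma_0)\xrightarrow{d}E\quad\text{with}\quad\operatorname{vec}E\sim\mathcal N(0,V),\qquad\text{and}\qquad\widehat V\xrightarrow{\mathbb P}V.$$

### 3.2 From Minimum Distance to an Exact Identity

The minimum in Eq. (3) is given by the theorem of Eckart & Young (1936), whose short proof is included in Appendix B.

**Lemma 2 (SVD form of the statistic).** *$T_K=\|\sqrt N\,\widehat S\|^2$.*

It therefore suffices to find the limit of $\sqrt N\,\widehat S$. The last $a-r$ rows of $\widehat U^{\mathsf T}\widehat H=\widehat D\widehat W^{\mathsf T}$ read $\widehat U_\perp^{\mathsf T}\widehat H=\widehat S\widehat W_\perp^{\mathsf T}$. Multiplying on the right by $\widehat K_B^{1/2}$ gives

$$\widehat S\,\widehat Q^{\mathsf T}\widehat K_B=\widehat L^{\mathsf T}\widehat\Sigma.\tag{7}$$

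Now multiply on the right by $\sqrt N\,Q_*$, where $Q_*$ is any matrix with $\Sigma_0Q_*=0$. Since $\sqrt N\,\widehat\Sigma Q_*=\widehat EQ_*$, we obtain

$$\boxed{\ \sqrt N\,\widehat S\;\big(\widehat Q^{\mathsf T}\widehat K_BQ_*\big)=\widehat L^{\mathsf T}\widehat E\,Q_*.\ }\tag{8}$$

Eq. (6) puts sample subspaces on both sides of $\widehat\Sigma$, and neither annihilates $\Sigma_0$. Eq. (8) puts the population kernel on one side, which removes $\Sigma_0$ exactly. The cost is the factor in parentheses. We will take $Q_*$ to be a limit point of $\widehat Q$, so that this factor tends to the identity. Because it acts multiplicatively, its speed of convergence is irrelevant.

### 3.3 Asymptotic Null Distribution

Suppose that $\operatorname{rank}\Sigma_0=r$, and let $K_A,K_B$ be nonrandom and positive definite. Fix an SVD of $H=K_A^{-1/2}\Sigma_0K_B^{-1/2}$ and define $L,Q,P,\Omega$ by Eq. (5) without hats. Let $w_j$ and $\widehat w_j$ be the eigenvalues of $\Omega$ and $\widehat\Omega$.

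**Theorem 1 (Null distribution of $T_K$; Anonymous, 2026, Theorem 5).** *Let Assumptions 1 and 2 hold, let $\operatorname{rank}\Sigma_0=r$, and let $\widehat K_A\xrightarrow{\mathbb P}K_A$ and $\widehat K_B\xrightarrow{\mathbb P}K_B$. Then, with $Z_1,\dots,Z_d$ independent standard normal variables,*

$$T_K\xrightarrow{d}\sum_{j=1}^dw_jZ_j^2\qquad\text{and}\qquad\widehat w_j\xrightarrow{\mathbb P}w_j\quad(j=1,\dots,d).$$

*Moreover, $P$ is the limit of $\widehat P$ up to rotation: $\widehat\Delta:=\min_O\|\widehat P-PO\|\xrightarrow{\mathbb P}0$, where $O$ ranges over the orthogonal $d\times d$ matrices.*

Appendix C proves the theorem by taking limits in Eq. (8). Neither $V$ nor $\Omega$ needs to be invertible, and the nonzero singular values of $H$ may repeat. Type-I error control follows whenever the limit is nondegenerate.

**Corollary 1 (Asymptotic size).** *Let $G(v,x)=\mathbb P(\sum_jv_jZ_j^2\ge x)$ and $\widehat p=G(\widehat w,T_K)$. Under the hypotheses of Theorem 1, if $\Omega\ne0$, then $\mathbb P(\widehat p<\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

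## 4 CONCLUSION

The null theory of MART follows from a central limit theorem for pairwise covariances and one defining equation of the SVD. Applying that equation to the population kernel cancels the signal before any limit is taken. The remaining factors need only converge, and compactness supplies this without any quantitative perturbation result.

## A PAIRWISE ERROR AND COVARIANCE ESTIMATION

*Proof of Lemma 1.* Translating $X$ does not change Eqs. (1) and (2), so assume $\mu=0$. Fix $(i,j)\in A\times B$, and write $\rho_t=R_{ti}R_{tj}$ and $\delta=\widehat\Sigma_{ij}-\Sigma_{ij}$. Expanding the product in Eq. (2) gives

$$\widehat q_{ij}\widehat h_{ij,t}=q_{ij}h_{ij,t}-\widehat\mu_j\,\rho_tX_{ti}-\widehat\mu_i\,\rho_tX_{tj}+(\widehat\mu_i\widehat\mu_j-\delta)\,\rho_t.\tag{9}$$

**Step 1: average the identity.** By MCAR, the variables $R_{ti}X_{ti}$, $R_{tj}X_{tj}$, $\rho_tX_{ti}$ and $\rho_tX_{tj}$ are centered. They have finite variance, so their averages are $O_{\mathbb P}(N^{-1/2})$. The same holds for $\widehat\mu_i,\widehat\mu_j$, since each variable is observed with probability at least $q_{ij}>0$. By Eq. (1), the left side of Eq. (9) averages to zero. Hence

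$$\widehat q_{ij}\,\delta=q_{ij}\,N^{-1}\sum_th_{ij,t}+O_{\mathbb P}(N^{-1}).$$

The vectors $h_t$ are i.i.d., centered by MCAR, and square integrable by Assumption 2. Since $\widehat q_{ij}\xrightarrow{\mathbb P}q_{ij}>0$ for every pair, the multivariate central limit theorem and Slutsky's lemma give $\operatorname{vec}\widehat E\xrightarrow d\mathcal N(0,V)$. In particular, $\delta\xrightarrow{\mathbb P}0$.

**Step 2: take its second moments.** Let $z_t$ list the variables $h_{ij,t}$, $\rho_tX_{ti}$, $\rho_tX_{tj}$, $\rho_t$ for all pairs. These vectors are i.i.d. and square integrable. Eq. (9) says that $\widehat h_t=\widehat\Gamma z_t$, with a coefficient matrix that does not depend on $t$. By Step 1, $\widehat\Gamma\xrightarrow{\mathbb P}\Gamma$, where $\Gamma$ selects the coordinates $h_t$ from $z_t$. The law of large numbers gives

$$\widehat V=\widehat\Gamma\Big(N^{-1}\sum_tz_tz_t^{\mathsf T}\Big)\widehat\Gamma^{\mathsf T}\xrightarrow{\mathbb P}\Gamma\,\mathbb E[z_tz_t^{\mathsf T}]\,\Gamma^{\mathsf T}=V.\qquad\square$$

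## B THE MINIMUM DISTANCE

*Proof of Lemma 2.* The substitution $Y=\widehat U^{\mathsf T}\widehat K_A^{-1/2}C\widehat K_B^{-1/2}\widehat W$ is a rank-preserving bijection. It turns Eq. (3) into $T_K=N\min_{\operatorname{rank}Y\le r}\|\widehat D-Y\|^2$. Let $s_1\ge\dots\ge s_b$ be the diagonal of $\widehat D$, padded with zeros if $a<b$. Given $Y$, let $\Pi$ be the orthogonal projector onto a $(b-r)$-dimensional subspace of $\ker Y$. The numbers $\Pi_{jj}$ lie in $[0,1]$ and sum to $b-r$, so

$$\|\widehat D-Y\|^2\ge\|\widehat D\Pi\|^2=\sum_js_j^2\,\Pi_{jj}\ge\sum_{j>r}s_j^2=\|\widehat S\|^2.$$

Equality holds when $Y$ keeps only the first $r$ diagonal entries of $\widehat D$. $\square$

## C THE LIMIT LAW AND ITS CALIBRATION

We use the almost-sure representation theorem (van der Vaart, 1998, Theorem 2.19): if random vectors satisfy $\xi_N\xrightarrow d\xi$, then some probability space carries $\xi_N'$ and $\xi'$, with the laws of $\xi_N$ and $\xi$, such that $\xi'_N\to\xi'$ almost surely. We also use the continuity of the ordered eigenvalues of a symmetric matrix, and of $K\mapsto K^{-1/2}$ on positive-definite matrices.

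*Proof of Theorem 1.* **Step 1: reduce to convergent sequences.** By Lemma 1 and Slutsky's lemma,

$$(\widehat E,\widehat V,\widehat K_A,\widehat K_B)\xrightarrow d(E,V,K_A,K_B).$$

Since $\widehat\Sigma=\Sigma_0+\widehat E/\sqrt N$, the quantities $T_K,\widehat w,\widehat\Delta$ are measurable functions of the left side. All three claims concern only their laws, because the limits in probability are constants. We may therefore assume that the convergence is almost sure. Fix an outcome at which it holds. Then $\widehat H\to H$.

**Step 2: let the SVD converge.** The orthogonal groups are compact, so every subsequence has a further subsequence along which $\widehat U\to U_*$ and $\widehat W\to W_*$. Along it, $\widehat D=\widehat U^{\mathsf T}\widehat H\widehat W$ converges to a diagonal matrix $D_*$ with nonnegative, nonincreasing diagonal. Thus $H=U_*D_*W_*^{\mathsf T}$ is an SVD, and $\widehat L,\widehat Q,\widehat P$ converge to the matrices $L_*,Q_*,P_*$ built from it as in Eq. (5).

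Since $H$ has rank $r$, the columns of $U_{*\perp}$ and $W_{*\perp}$ are orthonormal bases of $\ker H^{\mathsf T}$ and $\ker H$. So are those of $U_\perp$ and $W_\perp$. Hence $U_{*\perp}=U_\perp O_1$ and $W_{*\perp}=W_\perp O_2$ for orthogonal $O_1,O_2$, and

$$\Sigma_0Q_*=0,\qquad Q_*^{\mathsf T}K_BQ_*=I,\qquad P_*=PO\quad\text{with }O=O_2\otimes O_1\text{ orthogonal}.\tag{10}$$

**Step 3: take limits in the identity.** By the first equality in Eq. (10), Eq. (8) applies. By the second, $\widehat Q^{\mathsf T}\widehat K_BQ_*\to I$. This matrix is therefore eventually invertible, and

$$\sqrt N\,\widehat S=\widehat L^{\mathsf T}\widehat EQ_*\big(\widehat Q^{\mathsf T}\widehat K_BQ_*\big)^{-1}\longrightarrow L_*^{\mathsf T}EQ_*.$$

Now $\operatorname{vec}(L_*^{\mathsf T}EQ_*)=O^{\mathsf T}P^{\mathsf T}\operatorname{vec}E$. Also $\widehat P\to PO$, and so $\widehat\Omega\to O^{\mathsf T}\Omega O$. With Lemma 2, these give

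$$T_K\to\|P^{\mathsf T}\operatorname{vec}E\|^2,\qquad\widehat w\to w,\qquad\widehat\Delta\to0.$$

The limits do not depend on the subsequence, so they hold along the whole sequence, almost surely.

Finally, $P$ is nonrandom, so $P^{\mathsf T}\operatorname{vec}E\sim\mathcal N(0,\Omega)$. In an orthonormal eigenbasis of $\Omega$, its coordinates are independent with variances $w_j$. Its squared norm thus has the law of $\sum_jw_jZ_j^2$. $\square$

*Proof of Corollary 1.* Since $w_1>0$, the variable $T=\sum_jw_jZ_j^2$ has no atoms, so $G(w,T)$ is uniform on $(0,1)$. If $(v_n,x_n)\to(w,x)$, then almost surely $\sum_jv_{n,j}Z_j^2-x_n\to T-x\neq0$. Bounded convergence shows that $G$ is continuous at $(w,x)$ for every $x$. Theorem 1 and the continuous mapping theorem now give $\widehat p\xrightarrow dG(w,T)$. $\square$

## D RELATED WORK

**Other proofs of rank-test limits.** Robin & Smith (2000) obtain weighted chi-square limits, allowing a singular sampling covariance, by analyzing the roots of a determinantal equation. Bura & Yang (2011) build on the singular-value limit theorem of Eaton & Tyler (1994), which rests on Wielandt's eigenvalue inequality. Portier & Delyon (2014) avoid that theorem by working with projectors. Al-Sadoon (2017) derives rates for null-space estimators and uses them to replace estimated null spaces by true ones. Chen & Fang (2019) use a second-order directional delta method. Choudhury et al. (2026) prove a lemma on matrices with one diverging block and then apply the delta method. Several of these papers also treat questions outside Theorem 1, such as the bootstrap and nulls of rank below $r$.

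**Origins of the tools used here.** Pairing a perturbed spectral equation with unperturbed vectors is classical. It underlies the subspace bounds of Davis & Kahan (1970) and Wedin (1972), where it is used to bound an angle. We solve the resulting equation for the singular values instead, so that no angle has to be bounded. Reducing a spectral limit theorem to nonrandom convergent sequences is also classical, and appears for example in Anderson (1963). Appendix A condenses the influence-function calculation of Anonymous (2026); see also Xu et al. (2022). Appendix B is a standard proof of the Eckart–Young theorem. We claim only the way these tools are combined in Eq. (8) and Appendix C, which we have not seen in the rank-testing literature.
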